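\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Pnew}{P_{\mathrm{new}}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfxi}{\boldsymbol{\xi}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Limits of Few-shot Learning\\ for Ellipsoidal Classes}
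\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyukin, Gorban, Alkhudaydi and Zhou explained few-shot learning by a model in which a new class occupies a ball in an $n$-dimensional latent space and no density is too concentrated. They noted that a change of coordinates extends the model to ellipsoids. A learner with few examples does not know this change of coordinates. We determine how many examples that costs.

For elliptically symmetric classes with a bounded ratio of axes, small enough to fit among the old data, the optimal number of examples climbs a staircase: at most two, then a constant, then order $n^{1/2}$, $n^{2/3}$, $n^{3/4}$, and so on. All thresholds between the steps are found in closed form. The lower bounds hold for every algorithm, even for uniformly distributed classes. For general densities in the ellipsoid, a single explicit threshold separates a bounded number of examples from $n^{1-o(1)}$.
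\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(\bfx,\bfy)$ and $\|\bfx\|$ are the Euclidean inner product and norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order;
\item $\Ball$ is the unit ball of $\Real^n$ and $V_n$ is Lebesgue measure; the {\it volume radius} of a set $S$ is $(V_n(S)/V_n(\Ball))^{1/n}$;
\item $\TV$ is total variation distance and $\KL$ is relative entropy; $\kl(p,t)$ is the relative entropy between Bernoulli laws with parameters $p$ and $t$;
\item $c,C$ are positive constants which may change from line to line and may depend on the fixed parameters, but not on the dimension $n$ or the sample size $k$.
\end{itemize}

\section{Introduction}

Modern classifiers can often be taught a new class from a handful of examples \cite{vinyals}, \cite{snell}. Tyukin, Gorban, Alkhudaydi and Zhou \cite{source} proposed a geometric explanation. In the latent space, the old data lie in the unit ball, with density at most of order $r^n$ times the uniform one. The new class lies in a ball of radius $v$ and obeys a similar bound. If these constants and the position of the ball are favourable, a hyperplane built from a few examples learns the new class and preserves old knowledge, with errors exponentially small in $n$.

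In their discussion, the authors add that ellipsoids may replace balls once coordinates are transformed. The transformation, however, is a property of the class which has yet to be learned, and estimating it takes order $n$ examples. This leaves open whether few-shot learning survives when the ellipsoid is unknown.

We answer this question for ellipsoids of volume radius $v$ whose axes differ by a factor of at most $a$. There are explicit numbers $\sigma_0>\sigma_1>\cdots$, depending only on $a$ and tending to $1$, such that an elliptically symmetric class takes
\[
\Theta(n^{1-1/D}) \ \mbox{examples when} \ \ \sigma_{D-1}^{-1}<rv<\sigma_D^{-1}.
\]
The lower bound assumes $v\sigma_0<1$, so that the class fits among the old data. Few-shot learning thus ends at $rv=1/\sigma_1$, although two examples would suffice for all $rv<1$ if the transformation were known. We also find the corresponding boundary for classes without symmetry.

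Work following \cite{source} includes separation theorems for ellipsoidal clusters \cite{clusters} and two-sided bounds for particular linear rules \cite{sutton1}, \cite{sutton2}. Lower bounds are known for distribution-free separation of exponentially many points \cite{oneshot} and for Gaussian classes without structural restrictions \cite{rohban}. The computation of small confidence ellipsoids is studied in \cite{gao}. None of these results determines the sample size in the present problem.

The closest work in method is that of Kong and Valiant \cite{kv1}, \cite{kv2}. They estimate moments of a covariance matrix from sublinear samples and combine them by polynomial approximation, and our upper bound adapts this idea. Our extremal polynomial is the Chebyshev preconditioner \cite{jmp}, and the thresholds involve Specht's ratio \cite{specht}. Lower bounds by moment matching go back to \cite{lns} and were applied to covariance spectra, in a query model, in \cite{chewi}. The main additional step here is to show that matching $D$ moments hides a test point from {\it every} statistic until the sample size reaches order $n^{1-1/D}$. To do so, we use bidiagonalisation \cite{golub} to turn the data into a chain of noisy rank-one matrices, and iterate the second moment method for spiked matrices \cite{perry} along the chain.

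Section \ref{sec:problem} states the problem and the assumptions. Section \ref{sec:results} contains the results, their proofs and a discussion. Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{General setting}

An existing classifier has the form $g\circ f$, where $f$ maps inputs to $\Real^n$ and $g$ assigns labels. We work in the latent space $\Real^n$. The old inputs, or {\it background}, have distribution $P_x$ there. A new class has distribution $\Pnew$ and a label $\ell_{\mathrm{new}}$ which $g$ never outputs.

An algorithm receives independent examples $\bfx_1,\dots,\bfx_k$ from $\Pnew$ and returns a set $S\subset\Real^n$. The updated classifier outputs $\ell_{\mathrm{new}}$ on $S$ and agrees with $g$ elsewhere. The shape of $S$ and the running time are unrestricted.

\subsection{Few-shot learning problem}

We study the sample size needed in Problem 2 of \cite{source}.

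\begin{problem}[Optimal number of examples]\label{prob}
Fix $\delta\in(0,1/2)$ and a family of admissible pairs $(P_x,\Pnew)$. Find the least $k=k^\ast(n)$ for which some algorithm achieves
\begin{equation}\label{eq:goal}
P(\bfx\in S)\geq 1-\delta, \qquad P(\bfy\notin S)\geq 1-\delta
\end{equation}
for every admissible pair. Here $\bfx\sim\Pnew$ and $\bfy\sim P_x$ are independent of the examples. The probabilities include the examples and any randomness of the algorithm.
\end{problem}

\subsection{Assumptions}

Fix constants $r\geq1$, $v>0$, $\rho\geq 1/v$, $a>1$ and $C_x,C_{\mathrm{new}}\geq 1$. The algorithm may use them. The first assumption is unchanged from \cite{source}.

\begin{assume}\label{as:old}
The distribution $P_x$ is supported on $\Ball$ and has density at most $C_xr^n/V_n(\Ball)$.
\end{assume}

The second is Assumption 2 of \cite{source} in unknown coordinates.

\begin{assume}\label{as:new}
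$\Pnew$ is the law of $\bfc+A\bfxi$, where $\bfc\in\Real^n$, $|\det A|=1$, and the singular values of $A$ differ by a factor of at most $a$. The vector $\bfxi$ lies in $v\Ball$ and has density at most $C_{\mathrm{new}}\rho^n/V_n(\Ball)$.
\end{assume}

The third is used in Theorem \ref{thm:sym} only. It includes uniform distributions on ellipsoids.

\begin{assume}\label{as:sym}
The law of $\bfxi$ is rotation invariant.
\end{assume}

We suppose throughout that $rv<1$. If $1/r\leq v\leq 1$, both distributions may be uniform on $v\Ball$, and learning is impossible. Our upper bounds use Assumption \ref{as:old} only through one consequence: sets of volume radius at most a fixed $v'<1/r$ have exponentially small $P_x$-probability.

\section{Main Results}\label{sec:results}

\subsection{Learning elliptically symmetric classes}

Our first result, Theorem \ref{thm:sym}, rests on three lemmas. Lemma \ref{lem:cheb} identifies the thresholds, and Lemmas \ref{lem:chain} and \ref{lem:lower} provide the lower bound. For $d=0,1,\dots$ define
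\begin{equation}\label{eq:sigma}
\begin{split}
R_d&=\left(\frac{(a+1)^{d+1}+(a-1)^{d+1}}{(a+1)^{d+1}-(a-1)^{d+1}}\right)^{2},\\
L_d&=\frac{R_d-1}{\ln R_d}, \qquad \sigma_d=\left(L_d\,e^{1/L_d-1}\right)^{1/2}.
\end{split}
\end{equation}
Then $R_0=a^2$, $1<L_d<R_d$, $\sigma_0<a$, and $\sigma_d$ decreases strictly to $1$.

Consider positive numbers $(\alpha_s,\lambda_s,\mu_s)_{s=1}^q$, with $q\geq2$, distinct $\lambda_s$, and $\sum_s\alpha_s=1$. We call them a {\it $D$-matched spectrum} if
\begin{equation}\label{eq:match}
\sum_{s=1}^q\alpha_s(\mu_s-\lambda_s)\lambda_s^j=0, \quad j=0,\dots,D-1.
\end{equation}
In our examples, a fraction $\alpha_s$ of the squared semi-axes will equal $\lambda_s$ for the new class and $\mu_s$ for the background.

\begin{lem}\label{lem:cheb}
Let $d\geq 0$.
\begin{enumerate}
\item There is a polynomial $Q_d$ of degree $d$ such that $1\leq\lambda Q_d(\lambda)\leq R_d$ on $[1,a^2]$.
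\item For numbers in $[1,R_d]$, a weighted arithmetic mean is at most $\sigma_d^2$ times the corresponding geometric mean.
\item There is a $(d+1)$-matched spectrum with all $\lambda_s\in[1,a^2]$ and $\sum_s\alpha_s\ln(\mu_s/\lambda_s)=2\ln\sigma_d$.
\end{enumerate}
\end{lem}

{\it Proof of Lemma \ref{lem:cheb}}. Let $t(\lambda)$ be the Chebyshev polynomial of degree $d+1$ evaluated at $(a^2+1-2\lambda)/(a^2-1)$. Then $t(0)=\cosh((d+1)\ln\frac{a+1}{a-1})$, so $(t(0)+1)/(t(0)-1)=R_d$. Part 1 holds with
\[
\lambda Q_d(\lambda)=\frac{t(0)-t(\lambda)}{t(0)-1}.
\]

By concavity, $\ln h\geq(h-1)/L_d$ on $[1,R_d]$, with equality at both ends. If the arithmetic mean is $m$, the logarithm of the ratio of the means is therefore at most $\ln m-(m-1)/L_d$. This is largest at $m=L_d$, where it equals $2\ln\sigma_d$. Part 2 follows.

There are $q=d+2$ points $1=\lambda_1<\dots<\lambda_q=a^2$ at which $h_s=\lambda_sQ_d(\lambda_s)$ alternates between $1$ and $R_d$. Put $\mu_s=L_d\lambda_s/h_s$. The signs of $\mu_s-\lambda_s$ alternate, as do those of $\prod_{i\neq s}(\lambda_s-\lambda_i)^{-1}$. Choose positive weights $\alpha_s$ with sum $1$ so that $\alpha_s(\mu_s-\lambda_s)$ is proportional to the latter product. A divided difference on $d+2$ points annihilates polynomials of degree at most $d$, so (\ref{eq:match}) holds for $j\leq d$. Applying it to $Q_d$ gives $\sum_s\alpha_sh_s=L_d$. Hence
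\[
\sum_s\alpha_s\ln\frac{\mu_s}{\lambda_s}=\ln L_d-\sum_s\alpha_s\frac{h_s-1}{L_d}=2\ln\sigma_d. \quad\square
\]

The next lemma shows that information about a known vector decays geometrically along a chain of noisy rank-one matrices.

\begin{lem}\label{lem:chain}
Let $N_0,\dots,N_l$ alternate between $N$ and $k$, with $N_0=N$. Fix a unit vector $\bfb_0\in\Real^N$, and let
\[
Y_j=\beta_j\bfb_{j-1}\bfb_j^T+\Xi_j, \quad j=1,\dots,l.
\]
Here $\bfb_j$ is a uniform unit vector in $\Real^{N_j}$, $\Xi_j$ is a standard Gaussian matrix, and all of these are independent. Suppose that $\beta_j^4\leq\gamma Nk$ for all $j$, where $\gamma\leq1/8$.

Let $\mathcal{P}$ be the law of $(Y_1,\dots,Y_l)$. For $D\geq1$, let $\mathcal{P}_D$ be the law obtained by setting $\beta_j=0$ for all $j\geq D$. Then
\[
\KL(\mathcal{P}\,\|\,\mathcal{P}_D)\leq 2l\gamma+N(4\gamma)^D.
\]
\end{lem}

{\it Proof of Lemma \ref{lem:chain}}. Let $\omega_j$ be the inner product of two independent draws from the conditional law of $\bfb_j$ given $Y_1,\dots,Y_j$. Put
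\[
\psi_j=\ln\E\exp(N_j\omega_j^2/8), \qquad \psi_0=N/8.
\]
Fix $j\geq1$. Given $Y_1,\dots,Y_{j-1}$, the density of $Y_j$ with respect to standard Gaussian measure is
\[
Z_j=\iint\exp(\beta_j\bfu^TY_j\bfb-\beta_j^2/2)\,d\bfu\,d\bfb,
\]
where $d\bfu$ is the conditional law of $\bfb_{j-1}$ and $d\bfb$ is the uniform law. Let $\E_0$ denote expectation when $Y_j$ is replaced by independent pure noise. Let $\langle\cdot\rangle$ denote the average over the two draws defining $\omega_j$. Bayes' formula and Gaussian integration give, for $\varphi\geq0$,
\begin{equation}\label{eq:second}
\E_0\big[Z_j^2\langle\varphi(\omega_j)\rangle\big]=\E\big[\varphi(\zeta)\exp(\beta_j^2\omega_{j-1}\zeta)\big].
\end{equation}
Here $\zeta$ is a coordinate of a uniform unit vector in $\Real^{N_j}$, independent of $\omega_{j-1}$. For real $t$,
\begin{equation}\label{eq:sphere}
\E e^{t\zeta}\leq e^{t^2/(2N_j)}, \quad \E e^{t\zeta+N_j\zeta^2/4}\leq\sqrt2\,e^{t^2/N_j}.
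\end{equation}
The first bound is standard. The second follows from it on writing $e^{N_j\zeta^2/4}$ as the mean of $\exp(z\zeta\sqrt{N_j/2})$ over a standard Gaussian $z$.

Take $t=\beta_j^2\omega_{j-1}$. Since $N_{j-1}N_j=Nk$, we have $t^2/N_j\leq\gamma N_{j-1}\omega_{j-1}^2$. Jensen's inequality and $8\gamma\leq1$ then give
\begin{equation}\label{eq:jensen}
\E e^{t^2/N_j}\leq e^{8\gamma\psi_{j-1}}, \quad \E e^{t^2/(2N_j)}\leq e^{4\gamma\psi_{j-1}}.
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{eq:second})--(\ref{eq:jensen}),
\[
\begin{split}
e^{\psi_j}&=\E_0\big[Z_j\langle e^{N_j\omega_j^2/8}\rangle\big]\\
&\leq\Big(\E_0\big[Z_j^2\langle e^{N_j\omega_j^2/4}\rangle\big]\Big)^{1/2}\leq 2^{1/4}e^{4\gamma\psi_{j-1}}.
\end{split}
\]
Induction yields $\psi_j\leq 1/2+(4\gamma)^jN/8$. Using (\ref{eq:second}) with $\varphi=1$,
\[
\E\ln Z_j\leq\ln\E_0Z_j^2\leq4\gamma\psi_{j-1}\leq2\gamma+(4\gamma)^jN/8.
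\]
By the chain rule, $\KL(\mathcal{P}\,\|\,\mathcal{P}_D)=\sum_{j\geq D}\E\ln Z_j$. Summing proves the lemma. $\square$

We now convert a matched spectrum into a lower bound for all algorithms.

\begin{lem}\label{lem:lower}
Fix $D\geq1$ and a $D$-matched spectrum with
\begin{equation}\label{eq:fit}
\sum_s\alpha_s\lambda_s<1, \qquad \sum_s\alpha_s\ln\mu_s>-2\ln r.
\end{equation}
Let $\Lambda$ be the diagonal $n\times n$ matrix in which $\lambda_s$ occurs $n_s=\alpha_sn+O(1)$ times, and let $t_n\to1$. Suppose that an algorithm with $k$ examples achieves (\ref{eq:goal}) whenever Assumption \ref{as:old} holds and $\Pnew$ is uniform on an orthogonal image of $t_n\Lambda^{1/2}\Ball$.

Then, for large $n$, we have $k\geq cn^{1-1/D}$ if $D\geq2$. If $D=1$, we have $k\geq c\ln(1/(5\delta))$, with $c$ independent of $\delta$.
\end{lem}

{\it Proof of Lemma \ref{lem:lower}}. The factor $t_n$ will multiply all data vectors. It affects neither total variation nor the strict inequalities (\ref{eq:fit}), so we omit it. An algorithm can ignore examples, so it is enough to rule out $k=\lfloor c_0n^{1-1/D}\rfloor$ for a small $c_0>0$ when $D\geq2$, and a suitable fixed $k$ when $D=1$. In both cases $k=o(n)$. The constants $C$ below depend only on the spectrum and $D$.

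{\it Step 1: the background.} Let $M$ be obtained from $\Lambda$ by replacing each $\lambda_s$ with $\mu_s$. For independent uniform points $\bfxi,\bfxi',\bfxi_1,\dots,\bfxi_k$ of $\Ball$, put
\[
\bfx_i=\Lambda^{1/2}\bfxi_i, \quad \bfx=\Lambda^{1/2}\bfxi, \quad \bfy=\|\bfx\|\frac{M^{1/2}\bfxi'}{\|M^{1/2}\bfxi'\|}.
\]
The direction $\bfu$ of $\bfy$ has density $(\det M)^{-1/2}(\bfu^TM^{-1}\bfu)^{-n/2}$ with respect to the uniform law on the sphere. Its length is independent of $\bfu$ and has density at most $n/t$ at $t$, as one sees by conditioning on the direction of $\bfxi$. Thus $\bfy$ has density at most
\[
(\det M)^{-1/2}(\bfy^TM^{-1}\bfy)^{-n/2}/V_n(\Ball).
\]
In probability, $\|\bfy\|^2\to\sum_s\alpha_s\lambda_s$, and $\bfy^TM^{-1}\bfy\to1$ by (\ref{eq:match}) with $j=0$. Condition on $\|\bfy\|\leq1$ and $\bfy^TM^{-1}\bfy\geq1-\eta$, with $\eta>0$ small. This changes the law of $\bfy$ by $o(1)$ in total variation. By (\ref{eq:fit}), the conditioned law satisfies Assumption \ref{as:old} for large $n$.

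Apply the same Haar-random orthogonal map to both distributions, and average (\ref{eq:goal}) over it. The law of a tuple of vectors after such a map is determined by its Gram matrix. Let $\Delta$ be the total variation distance between the laws of the Gram matrices of $(\bfx_1,\dots,\bfx_k,\bfx)$ and $(\bfx_1,\dots,\bfx_k,\bfy)$. Then (\ref{eq:goal}) forces
\begin{equation}\label{eq:need}
\Delta\geq1-2\delta-o(1).
\end{equation}

{\it Step 2: fixing the test points.} To bound $\Delta$, relabel and rescale so that $1=\lambda_1<\dots<\lambda_q$. Condition on $\bfx$ and $\bfy$, which have equal lengths. Let $\bfw,\bfw'\in\Real^q$ list the lengths of the components of $\bfx/\|\bfx\|$ and $\bfy/\|\bfy\|$ in the eigenspaces of $\Lambda$. These vectors are within $O(n^{-1/2})$, in expectation, of the fixed positive unit vectors $\bar\bfw,\bar\bfw'$ given by
\begin{equation}\label{eq:wbar}
\bar w_s^2=\frac{\alpha_s\lambda_s}{\sum_i\alpha_i\lambda_i}, \qquad (\bar w'_s)^2=\frac{\alpha_s\mu_s}{\sum_i\alpha_i\lambda_i}.
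\end{equation}
Choose a coordinate vector $\bfe_s$ in each eigenspace. The law of the examples is invariant under rotations within eigenspaces. We may therefore replace the test points by $\sum_sw_s\bfe_s$ and $\sum_sw'_s\bfe_s$.

{\it Step 3: passing to Gaussian examples.} Write
\[
\bfxi_i=\bfg_i/(\|\bfg_i\|^2+\chi_i)^{1/2},
\]
where the $\bfg_i$ are standard Gaussian and the $\chi_i$ are independent $\chi^2_2$ variables. Put $N=\lfloor n_1/2\rfloor$. Call $\bfe_1,\dots,\bfe_q$ and $N-q$ further coordinates of the first eigenspace the {\it main} coordinates. The main parts $\tilde\bfx_i\in\Real^N$ of $\Lambda^{1/2}\bfg_i$ are independent centred Gaussians with covariance
\[
I+\sum_s(\lambda_s-1)\bfe_s\bfe_s^T.
\]
Let $G$ be the Gram matrix of $\tilde\bfx_1,\dots,\tilde\bfx_k,\sum_sw_s\bfe_s$, and denote its law by $\mathcal{G}(\bfw)$.

Let $W_s$ be the $k\times k$ Gram matrix of the remaining coordinates of $\bfg_1,\dots,\bfg_k$ in the $s$th eigenspace. The $W_s$ are independent Wishart matrices with order $n$ degrees of freedom. Let $H$ be diagonal with $H_{ii}=\sum_s(\lambda_s-1)(\bfg_i,\bfe_s)^2$, and set
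\[
W_1'=W_1-\frac{\lambda_2}{\lambda_2-1}H, \qquad W_2'=W_2+\frac{1}{\lambda_2-1}H,
\]
and $W_s'=W_s$ for $s>2$. Then
\[
\sum_s\lambda_sW'_s=\sum_s\lambda_sW_s, \quad \|\bfg_i\|^2=G_{ii}+\sum_s(W'_s)_{ii}.
\]
So the full Gram matrix is a fixed function of $G$, the $W'_s$ and the $\chi_i$.

We claim that the shifts of $W_1,W_2$ are undetectable. A Wishart matrix with $m$ degrees of freedom has density proportional to $(\det W)^{(m-k-1)/2}e^{-\tr W/2}$. This vanishes to high order at the boundary of the positive cone. Its Fisher information for translation along a fixed symmetric $H$ is therefore
\[
\begin{split}
J&=\tfrac{m-k-1}{2}\,\E\tr(W^{-1}HW^{-1}H)\\
&\leq\tfrac m2\tr(H^2\,\E W^{-2})\leq C\|H\|_F^2/n.
\end{split}
\]
Here we used the identity \cite{rosen}
\[
\E W^{-2}=\frac{m-1}{(m-k)(m-k-1)(m-k-3)}\,I.
\]
Integrating the derivative of the density shows that translation by $H$ changes the law by at most $\sqrt J$ in total variation.

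In our case $H$ depends only on the main coordinates, and $\E\|H\|_F\leq C\sqrt k$. Replacing all $W'_s$ by $W_s$ thus costs $O(\sqrt{k/n})$ in total variation. The $W_s$ and $\chi_i$ are independent of $G$, and their laws do not depend on $\bfw$. Hence
\begin{equation}\label{eq:reduce}
\Delta\leq\E\,\TV(\mathcal{G}(\bfw),\mathcal{G}(\bfw'))+o(1).
\end{equation}

{\it Step 4: small changes of covariance.} For $\Sigma,\Sigma'\succeq I$, the sum of the two relative entropies between centred Gaussians with these covariances is
\begin{equation}\label{eq:gauss}
\tfrac12\tr[(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})]\leq\tfrac12\|\Sigma-\Sigma'\|_F^2.
\end{equation}
A plane rotation aligns any two unit test vectors while changing the covariance by at most $C$ times their distance in Frobenius norm. Consequently, for any unit $\bfw,\bfw'$,
\begin{equation}\label{eq:lip}
\KL(\mathcal{G}(\bfw)\,\|\,\mathcal{G}(\bfw'))\leq Ck\|\bfw-\bfw'\|^2.
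\end{equation}
Recall that $\TV\leq\sqrt{\KL/2}$ and $1-\TV\geq\frac12e^{-\KL}$ \cite{tsybakov}. The second inequality and (\ref{eq:need}), (\ref{eq:reduce}), (\ref{eq:lip}) give $2\delta\geq\frac12e^{-Ck}-o(1)$. This proves the case $D=1$. For $D\geq2$, the first inequality allows us to replace $\bfw,\bfw'$ in (\ref{eq:reduce}) by $\bar\bfw,\bar\bfw'$, at cost $O(\sqrt{k/n})$.

{\it Step 5: the chain.} Put $K=\operatorname{diag}(\lambda_1-1,\dots,\lambda_q-1)$, and orthonormalise $\bar\bfw,K\bar\bfw,\dots,K^{q-1}\bar\bfw$. These vectors are independent because the $\lambda_s$ are distinct and all $\bar w_s>0$. In the resulting basis, $K$ is tridiagonal with positive off-diagonal entries. It is positive semidefinite of rank $q-1$, and its proper leading minors are positive by strict interlacing. Its Cholesky factorisation is therefore $BB^T$, where $B$ is a $q\times(q-1)$ matrix whose only nonzero entries are
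\[
B_{ii}=\theta_{2i-1}>0, \qquad B_{i+1,i}=\theta_{2i}>0.
\]
The moment $\sum_s\bar w_s^2(\lambda_s-1)^j=((BB^T)^j)_{11}$ is a sum over closed walks of length $2j$ from the end of a path with edge weights $\theta_1,\theta_2,\dots$. It equals $\theta_1^2\cdots\theta_j^2$ plus a polynomial in $\theta_1,\dots,\theta_{j-1}$. By (\ref{eq:match}) and (\ref{eq:wbar}), these moments agree for $\bar\bfw$ and $\bar\bfw'$ when $j<D$. Hence the two vectors give {\it the same $\theta_j$ for all $j<D$}.

Now $\mathcal{G}(\bar\bfw)$ is the law of the Gram matrix of $k$ Gaussians with covariance $I+UBB^TU^T$ and the first column of $U$. This holds for any $N\times q$ matrix $U$ with orthonormal columns. Fix a unit vector $\bfu_1$, draw independent uniform unit vectors $\bfu_2,\dots,\bfu_q$, and obtain $U$ by orthonormalising $U_0=[\bfu_1,\dots,\bfu_q]$. Since $\E\|U-U_0\|_F=O(n^{-1/2})$, bound (\ref{eq:gauss}) lets us replace $U$ by $U_0$ at cost $O(\sqrt{k/n})$. The $N\times k$ matrix of examples then has the law of
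\begin{equation}\label{eq:data}
\sum_{i=1}^{q-1}(\theta_{2i-1}\bfu_i+\theta_{2i}\bfu_{i+1})\bfz_i^T+\Xi,
\end{equation}
where $\bfz_i\in\Real^k$ and $\Xi$ are independent and standard Gaussian.

Condition on the lengths $\|\bfz_i\|$, using the same values in both models. As $k\to\infty$, all are at most $2\sqrt k$ with probability $1-o(1)$. Put $l=2q-2$ and
\[
\bfb_{2i-2}=\bfu_i, \quad \bfb_{2i-1}=\frac{\bfz_i}{\|\bfz_i\|}, \quad \beta_j=\sqrt l\,\theta_j\|\bfz_{\lceil j/2\rceil}\|.
\]
With $Y_j$ as in Lemma \ref{lem:chain}, the matrix (\ref{eq:data}) has the law of
\[
l^{-1/2}(Y_1+Y_2^T+Y_3+\dots+Y_l^T).
\]
The lemma applies to both models with $\gamma=Ck/n$, and the law $\mathcal{P}_D$ is the same for both. The triangle inequality for total variation gives
\[
\Delta\leq C(k^D/n^{D-1})^{1/2}+o(1)\leq Cc_0^{D/2}+o(1).
\]
This contradicts (\ref{eq:need}) if $c_0$ is small. $\square$

\begin{thm}[Symmetric classes]\label{thm:sym}
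Consider Problem \ref{prob} under Assumptions \ref{as:old}--\ref{as:sym}, with $rv<1$. Let $D\geq0$ be the least integer such that
\[
rv\sigma_D<1.
\]
If $D=0$, two examples suffice to make both error probabilities tend to zero as $n\to\infty$.

If $D\geq1$, then $k^\ast(n)=O(n^{1-1/D})$. If also $v\sigma_0<1$ and $rv\sigma_{D-1}\neq1$, then
\[
k^\ast(n)=\Theta(n^{1-1/D}),
\]
and for $D=1$ we have in addition $k^\ast(n)\geq c\ln(1/(5\delta))$ for large $n$, with $c$ independent of $\delta$. The lower bounds hold even if $\Pnew$ is uniform on its ellipsoid and the centre is known.
\end{thm}

{\it Proof of Theorem \ref{thm:sym}}. {\it Lower bounds.} Take the $D$-matched spectrum of Lemma \ref{lem:cheb} with $d=D-1$. Scale all $\lambda_s,\mu_s$ so that $\sum_s\alpha_s\ln\lambda_s=2\ln v$. By parts 2 and 3 of that lemma,
\[
\begin{split}
&\textstyle\sum_s\alpha_s\lambda_s\leq v^2\sigma_0^2<1,\\
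&\textstyle\sum_s\alpha_s\ln\mu_s=2\ln(v\sigma_{D-1})>-2\ln r.
\end{split}
\]
Choose $t_n\to1$ so that $t_n\Lambda^{1/2}\Ball$ has volume radius exactly $v$. Uniform distributions on its orthogonal images satisfy Assumptions \ref{as:new} and \ref{as:sym}, so Lemma \ref{lem:lower} applies. Also $k^\ast\geq1$, since $k=0$ would give $\Delta=0$ in (\ref{eq:need}).

{\it Statistics for the upper bound.} Let $\Sigma$ be $n$ times the covariance of $\Pnew$. By symmetry, $\Sigma=(\E\|\bfxi\|^2)AA^T$. Assumption \ref{as:new} gives $(2\rho)^{-2}\leq\E\|\bfxi\|^2\leq v^2$ for large $n$, so $cI\preceq\Sigma\preceq CI$. For $0\leq j\leq D$, define
\[
\Phi_j(\bfz)=(\bfz-\bfc)^T\Sigma^j(\bfz-\bfc), \quad \kappa_j=\tfrac1n\tr(A^T\Sigma^jA).
\]
Divide the examples into two points $\bfx_1,\bfx_2$, a set $\mathcal{R}$ of $m_0$ reference points, and $D$ groups of $m\leq n$ pairs. Each pair $\bfx',\bfx''$ gives a vector $\bfu=\sqrt{n/2}\,(\bfx'-\bfx'')$. Let $\widehat\Sigma_j$ be the average of $\bfu\bfu^T$ over the $j$th group, and put
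\begin{equation}\label{eq:T}
T_j(\bfz)=(\bfz-\bfx_1)^T\widehat\Sigma_j\cdots\widehat\Sigma_1(\bfz-\bfx_2).
\end{equation}
By independence, $\E T_j(\bfz)=\Phi_j(\bfz)$. We claim that for fixed $\bfz$ with $\|\bfz-\bfc\|\leq4av$,
\begin{equation}\label{eq:var}
\operatorname{Var}T_j(\bfz)\leq Cn^{j-1}/m^j\leq Cn^{D-1}/m^D.
\end{equation}
Indeed, Assumption \ref{as:sym} gives $\E(\bfu,\bfe)^4\leq C$ for unit $\bfe$. For $B\succeq0$, the Cauchy--Schwarz inequality then yields $\E[(\bfu^TB\bfu)\bfu\bfu^T]\preceq C(\tr B)I$, and so
\[
\E\,\widehat\Sigma_jB\widehat\Sigma_j\preceq\Sigma B\Sigma+(C/m)(\tr B)I.
\]
Put $B_0=(\bfz-\bfc)(\bfz-\bfc)^T+\Sigma/n$ and $B_j=\E\,\widehat\Sigma_jB_{j-1}\widehat\Sigma_j$. By induction,
\[
\tr B_j\leq C(n/m)^j, \quad B_j\preceq\Sigma^jB_0\Sigma^j+Cn^{j-1}m^{-j}I.
\]
Since $\E T_j(\bfz)^2=\tr(B_0B_j)$ and $\tr(B_0\Sigma^jB_0\Sigma^j)=\Phi_j(\bfz)^2+O(1/n)$, claim (\ref{eq:var}) follows.

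A quadratic form of bounded operator norm has variance $O(1/n)$ on the unit sphere. For a reference point or a fresh point $\bfx=\bfc+A\bfxi$ of the new class, we therefore also have
\begin{equation}\label{eq:newvar}
\E\big(T_j(\bfx)-\|\bfxi\|^2\kappa_j\big)^2\leq Cn^{D-1}/m^D.
\end{equation}
The class lies within distance $av$ of $\bfc$. Hence $T_0\leq4a^2v^2$ on the class, whereas $T_0(\bfz)\geq7a^2v^2$ if $\|\bfz-\bfc\|>4av$. For a tolerance $\tau<a^2v^2$, the rules below always reject such distant points.

{\it The rule for $D=0$.} Let $S=\{\bfz: T_0(\bfz)\leq v^2\sigma_0^2+\tau\}$, which uses only $\bfx_1,\bfx_2$. Lemma \ref{lem:cheb} gives $\kappa_0\leq\sigma_0^2$, so by (\ref{eq:newvar}) a new point is accepted with probability $1-o(1)$. By (\ref{eq:var}), a fixed point with $\|\bfz-\bfc\|^2>v^2\sigma_0^2+2\tau$ is accepted with probability $O(1/n)$. For small $\tau$, the remaining ball has radius below $1/r$ and vanishing $P_x$-probability.

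{\it The rule for $D\geq1$.} Let
\begin{equation}\label{eq:rule}
S=\Big\{\bfz: \ \min_{\bfx'\in\mathcal{R}}\ \max_{0\leq j\leq D}|T_j(\bfz)-T_j(\bfx')|\leq3\tau\Big\}.
\end{equation}
Divide $[0,v^2]$ into at most $C/\tau$ intervals of length at most $\tau/\max_j\kappa_j$. By exchangeability, the value $\|\bfxi\|^2$ of a fresh point shares its interval with that of some reference point, except with probability $C/(\tau m_0)$. If it does, and the deviations in (\ref{eq:newvar}) are at most $\tau$ for both points, the fresh point is accepted. Thus
\begin{equation}\label{eq:miss}
P(\bfx\notin S)\leq\frac{C}{\tau m_0}+\frac{Cm_0n^{D-1}}{\tau^2m^D}.
\end{equation}

Now suppose that a background point $\bfy$ is accepted. Outside an event whose probability is bounded by the last term in (\ref{eq:miss}), there is a $t\in[0,v^2]$ such that
\begin{equation}\label{eq:close}
|\Phi_j(\bfy)-t\kappa_j|\leq5\tau, \quad j=0,\dots,D.
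\end{equation}
Let $b\in[a^{-2},1]$ be the least eigenvalue of $AA^T$, and put
\[
G=b^{-1}Q_D(AA^T/b), \qquad H=A^TGA.
\]
The matrix $G$ is a linear combination of $I,\Sigma,\dots,\Sigma^D$ with bounded coefficients. By Lemma \ref{lem:cheb}, the eigenvalues of $H$ lie in $[1,R_D]$. Taking the same linear combination in (\ref{eq:close}) gives
\[
(\bfy-\bfc)^TG(\bfy-\bfc)\leq(v^2+C\tau)\tr(H)/n.
\]
This ellipsoid does not depend on the examples. Since $\det G=\det H$, its squared volume radius is
\[
(v^2+C\tau)\frac{\tr(H)/n}{(\det H)^{1/n}}\leq(v^2+C\tau)\sigma_D^2.
\]
Choose $\tau$ so that the right side is below $r^{-2}$. The ellipsoid then has vanishing $P_x$-probability. Next choose $m_0$ large, and finally $m=\lceil C'n^{1-1/D}\rceil$ with $C'$ large. Both errors are below $\delta$ for large $n$, and $k=2+m_0+2Dm$. $\square$

\begin{rem}
For $a=10$ and $v<0.347$, the first steps are as follows, with thresholds rounded.
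\begin{center}
\begin{tabular}{c|c}
Range of $rv$ & Number of examples\\ \hline
$(0,\ 0.347)$ & at most $2$\\
$(0.347,\ 0.561)$ & $\Theta(1)$\\
$(0.561,\ 0.704)$ & $\Theta(n^{1/2})$\\
$(0.704,\ 0.801)$ & $\Theta(n^{2/3})$\\
$(0.801,\ 0.867)$ & $\Theta(n^{3/4})$
\end{tabular}
\end{center}
In the second row few-shot learning is still possible, but for fixed $k$ the error no longer vanishes as $n$ grows.
\end{rem}

\subsection{Learning classes with general densities}

We now drop Assumption \ref{as:sym}. If $\rho v>1$, the class can have large variance in a small fraction of directions without leaving its ellipsoid. These directions can be used to match any fixed number of moments.

\begin{thm}[General classes]\label{thm:gen}
Consider Problem \ref{prob} under Assumptions \ref{as:old} and \ref{as:new}, with $rv<1<\rho v$. Define $\Gamma>0$ by
\begin{equation}\label{eq:Gamma}
\Gamma^2=\max_{\substack{p,t\in[0,1]\\ \kl(p,t)\leq2\ln(\rho v)}}a^{-2p}(1-t+a^2t).
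\end{equation}
Then $k^\ast(n)=O(n)$. If $rv\Gamma<1$, then $k^\ast(n)=O(1)$. If $rv\Gamma>1$ and $v\Gamma<1$, then $k^\ast(n)=n^{1-o(1)}$.
\end{thm}

{\it Proof of Theorem \ref{thm:gen}}. By joint convexity, moving $(p,t)$ a fraction $\eta$ of the way to $(1/2,1/2)$ multiplies $\kl(p,t)$ by at most $1-\eta$. It changes the objective by $O(\eta)$. Hence $\Gamma$ is continuous in $\rho v>1$, and the maximum is approached by strictly feasible points of $(0,1)^2$.

{\it Lower bound.} Choose such a point at which the objective exceeds $(rv)^{-2}$. Consider an ellipsoid $\mathcal{E}$ with squared semi-axes $e_1=v^2a^{-2p}$ and $e_2=a^2e_1$, in proportions $\alpha_1=1-p$ and $\alpha_2=p$. After rounding multiplicities, a rescaling by $1+o(1)$ makes its volume radius $v$. Take distinct $\lambda_1,\lambda_2$ slightly below $e_1(1-t)/(1-p)$ and $e_2t/p$, respectively. Then
\begin{equation}\label{eq:strict}
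\begin{split}
&\textstyle\sum_s\alpha_s\lambda_s/e_s<1, \qquad \sum_s\alpha_s\ln\lambda_s>-2\ln\rho,\\
&\textstyle r^{-2}<\sum_s\alpha_s\lambda_s<1.
\end{split}
\end{equation}

Fix $D\geq2$ and a large number $K$. From the second group of axes split off $D$ new groups, with
\[
e_{2+i}=e_2, \quad \lambda_{2+i}=iK, \quad \alpha_{2+i}=K^{-3/2}, \quad 1\leq i\leq D,
\]
and reduce $\alpha_2$ accordingly. Put
\[
\mu_1=\mu_2=\frac{\alpha_1\lambda_1+\alpha_2\lambda_2}{\alpha_1+\alpha_2}, \qquad \mu_{2+i}=iK+K^{3/2}u_i.
\]
Conditions (\ref{eq:match}) become the Vandermonde system
\[
\sum_{i=1}^Du_i\,i^j=-K^{-j}\sum_{s=1}^2\alpha_s(\mu_s-\lambda_s)\lambda_s^j, \quad 0\leq j<D.
\]
Its right side is zero for $j=0$ and $O(1/K)$ otherwise. Thus $u_i=O(1/K)$ and $\mu_{2+i}=iK+O(\sqrt K)>0$. As $K\to\infty$, the new groups contribute $o(1)$ to every sum in (\ref{eq:strict}) and to $\sum_s\alpha_s\ln\mu_s$. For a large fixed $K$ we obtain a $D$-matched spectrum satisfying (\ref{eq:fit}) and (\ref{eq:strict}).

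By the first inequality in (\ref{eq:strict}) and concentration on the sphere, a uniform point of $\Lambda^{1/2}\Ball$ lies in $\mathcal{E}$ with probability at least $1-e^{-cn}$. By the second, its law conditioned on $\mathcal{E}$ satisfies Assumption \ref{as:new}. For $k\leq n$, this conditioning changes both errors by $o(1)$. Lemma \ref{lem:lower}, with a slightly larger $\delta$, gives $k^\ast(n)\geq c_Dn^{1-1/D}$ for large $n$. Since $D$ is arbitrary, $k^\ast(n)\geq n^{1-o(1)}$.

{\it Linear upper bound.} We use sample compression \cite{lw}. Suppose that $S$ contains all examples and is determined by a multiset of at most $m$ of them. A union bound gives
\begin{equation}\label{eq:compress}
P\big(\Pnew(S)<1-\tfrac\delta2\big)\leq\binom{k+m}{m}\big(1-\tfrac\delta2\big)^{k-m}.
\end{equation}
This is below $\delta/4$ when $k=Cm$ and $C$ is large.

Write $\hat\bfx=(\bfx,1)\in\Real^{n+1}$. As in optimal design \cite{fedorov}, choose a multiset of $m>n$ examples maximising the determinant of $W=\sum\hat\bfx_i\hat\bfx_i^T$. Almost surely $W$ is invertible. Add any example $\bfx$ to the multiset, and put $h=\hat\bfx^TW^{-1}\hat\bfx$. The $m+1$ leverages $\hat\bfx_i^T(W+\hat\bfx\hat\bfx^T)^{-1}\hat\bfx_i$ sum to $n+1$. Deleting a point multiplies the determinant by one minus its leverage. By maximality, the leverage $h/(1+h)$ of $\bfx$ is the smallest, so $h\leq(n+1)/(m-n)$.

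Let $\bar\bfx$ and $V$ be the mean and covariance of the chosen multiset. Since $mh=1+(\bfx-\bar\bfx)^TV^{-1}(\bfx-\bar\bfx)$, all examples lie in
\[
S=\Big\{\bfz:(\bfz-\bar\bfx)^TV^{-1}(\bfz-\bar\bfx)\leq\frac{m(n+1)}{m-n}\Big\}.
\]
Also $(\det V)^{1/n}\leq\tr(A^{-1}VA^{-T})/n\leq v^2/n$. If $m$ is a large multiple of $n$, the volume radius of $S$ is at most a constant below $1/r$. With (\ref{eq:compress}), this proves $k^\ast=O(n)$.

{\it Bounded upper bound.} Fix $\Gamma'>\Gamma$ with $rv\Gamma'<1$. We claim that $P(\|A\bfxi\|>v\Gamma')\leq1/n$ for large $n$. Otherwise, condition on this event. The density of $\bfxi$ is then at most $nC_{\mathrm{new}}\rho^n/V_n(\Ball)$. In the basis of right singular vectors of $A$, choose $t_i\geq\E\xi_i^2/v^2$ with $\sum_it_i=1$. Gaussians maximise entropy for given second moments, so
\[
\ln\frac{V_n(\Ball)}{nC_{\mathrm{new}}\rho^n}\leq\frac12\sum_i\ln(2\pi ev^2t_i).
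\]
By Stirling's formula, $-\frac1n\sum_i\ln(nt_i)\leq2\ln(\rho v)+o(1)$.

Write the singular values of $A$ as $a^{p_i-p}$, where $p_i\in[0,1]$ and $p=\frac1n\sum_ip_i$. Put $t=\sum_ip_it_i$. The data processing inequality gives $\kl(p,t)\leq2\ln(\rho v)+o(1)$. Since $a^{2p_i}\leq1-p_i+a^2p_i$,
\[
\E\|A\bfxi\|^2\leq v^2a^{-2p}(1-t+a^2t)\leq v^2\Gamma^2+o(1).
\]
This contradicts the conditioning and proves the claim.

For fixed $k$, the examples therefore lie in a ball of radius $v\Gamma'$ with probability $1-o(1)$. By \cite{bc}, any finite set in such a ball has a subset of size $O(1/\eta)$ whose smallest enclosing ball has its centre within $(1+\eta)v\Gamma'$ of every point of the set. Let $S$ be the ball with this centre and radius $(1+\eta)v\Gamma'$, which is below $1/r$ for small $\eta$. Bound (\ref{eq:compress}), with $m=O(1/\eta)$, completes the proof. $\square$

\subsection{Discussion}

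\subsubsection{Compactness and coordinates}

A class is compact in the sense of \cite{source} if it is covered by finitely many balls which avoid the origin. In the lower bound of Theorem \ref{thm:sym}, both distributions lie in $av\Ball$, so both can be translated by any known $\bfc$ with $\|\bfc\|\leq1-av$. If $av<1/2$, the hard class can thus be placed in a single ball avoiding the origin. This does not conflict with the guarantees of \cite{source}, which also require the class to lie essentially in a cap of small background probability.

The difficulty comes from not knowing $A$. If it were known, the case $D=0$ could be applied in the coordinates $A^{-1}\bfx$ with $a$ arbitrarily close to $1$. Two examples would then suffice for symmetric classes whenever $rv<1$.

\subsubsection{Learning to learn}

It is proposed in \cite{source} that representations be trained to satisfy density and support conditions. Theorems \ref{thm:sym} and \ref{thm:gen} give the corresponding requirement on eccentricity: $rv\sigma_1<1$ for symmetric classes and $rv\Gamma<1$ in general. For symmetric classes, rule (\ref{eq:rule}) attains the optimal order without estimating the ellipsoid. It takes $O(kn)$ operations per query, since each matrix in (\ref{eq:T}) is a sum of rank-one terms.

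\subsubsection{Scope}

The lower bounds assume $v\sigma_0<1$ or $v\Gamma<1$. Both hold if $av\leq1$. For larger classes the support of the background may help the learner, and we have not determined the thresholds there. Also open are the behaviour exactly at the thresholds and the factor $n^{o(1)}$ in Theorem \ref{thm:gen}. As in \cite{source}, the learner receives no background examples.

\section{Conclusion}\label{sec:conclusion}

Few-shot learning extends from balls to unknown ellipsoids up to an explicit boundary which links eccentricity, volume and density. Beyond it, no algorithm succeeds with a number of examples independent of the dimension. Symmetric classes then require order $n^{1-1/D}$ examples, with $D$ determined by (\ref{eq:sigma}), and general classes require almost linearly many.

\end{document}
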